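\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A point process on the unit circle with competing Coulomb and antipodal interactions, and staircase Littlewood--Richardson coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\alpha,\beta>0$, we study the point process
\begin{align*}
\frac{1}{Z_{n}}\prod_{1 \leq j < k \leq n} |e^{i\theta_{j}}-e^{i\theta_{k}}|^{\alpha}|e^{i\theta_{j}}+e^{i\theta_{k}}|^{\beta}\prod_{j=1}^{n} d\theta_{j}, \qquad \theta_{1},\ldots,\theta_{n} \in (-\pi,\pi].
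\end{align*}
We prove that rotational symmetry is broken as $n\to\infty$ if and only if $\beta>\alpha$. In that case the points fill a randomly placed arc, shorter than a half circle, with a density described by theta functions whose nome solves $q+q^{-1}=2\beta/\alpha$. For all $\beta>\alpha$ we find explicit asymptotics for $Z_n$, including the multiplicative constant, and a limit theorem for smooth linear statistics.

The case $\alpha=2$ gives the large $n$ asymptotics of the number of $\mathrm{SL}_n$-invariants in $V_\rho^{\otimes k}$ for each fixed $k\geq3$, where $V_\rho$ is the staircase representation. In particular, for odd $n$ the multiplicity of $V_\rho$ in $V_\rho\otimes V_\rho$ is asymptotic to $C_3\,n^{11/12}\,2^{-3n/2}e^{E_3n^2/2}$, with explicit constants $C_3\approx 2.445$ and $E_3\approx0.45307$.
\end{abstract}

\section{Introduction}

The points of the circular $\beta$-ensemble repel each other and spread evenly over the unit circle. In \cite{C}, Charlier introduced a process in which each point is repelled by the antipodes of the others instead. He proved that its points gather in an arc of vanishing length around a uniformly distributed location, so that the empirical measure has a random limit. It is natural to ask whether this survives when the points also repel each other. We therefore consider
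\begin{align}\label{process}
\frac{1}{Z_{n}}\prod_{1 \leq j < k \leq n} |e^{i\theta_{j}}-e^{i\theta_{k}}|^{\alpha}|e^{i\theta_{j}}+e^{i\theta_{k}}|^{\beta}\prod_{j=1}^{n} d\theta_{j}, \qquad \theta_{1},\ldots,\theta_{n} \in (-\pi,\pi],
\end{align}
where $\alpha,\beta>0$ are fixed and $Z_n$ is the normalization constant. The two boundary cases $\beta=0$ and $\alpha=0$ are the circular ensemble and the process of \cite{C}.

\medskip There is a second reason to study \eqref{process}. The product $\prod_{j<k}(z_j+z_k)$ is the character of the irreducible representation $V_\rho$ with highest weight $(n-1,\ldots,1,0)$. Integrals with $\alpha=0$ thus compute weight multiplicities: McKay's enumeration of regular tournaments and Eulerian digraphs \cite{McKay}, on which \cite{C} builds, concerns the zero weight spaces of $V_\rho$ and $V_\rho^{\otimes2}$. Integrals with $\alpha=2$ compute tensor product multiplicities.

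\medskip We need some notation for $\beta>\alpha$. Let $q\in(0,1)$ be defined by
\begin{align*}
q+q^{-1}=2\beta/\alpha,
\end{align*}
let $T_m$ be the Chebyshev polynomials, $T_m(\cos t)=\cos mt$, and let $d\sigma=\frac2\pi\sqrt{1-x^2}\,dx$ on $[-1,1]$. Set
\begin{align}\label{Theta}
\Theta(x)=\sum_{m\geq1}a_mT_m(x),\qquad a_m=\frac{4(-1)^{\frac{m-1}{2}}q^{m/2}}{m(1+q^m)}\ \ (m\text{ odd}),\qquad a_m=0\ \ (m\text{ even}).
\end{align}
We will see that $\Theta$ increases on $[-1,1]$ and that $\theta_*:=\Theta(1)<\frac\pi2$. Let $\mu_*$ be the image under $\Theta$ of the probability measure $d\nu=a_1^{-1}\Theta'\,d\sigma$. Thus $\mu_*$ is supported on $[-\theta_*,\theta_*]$, and its density at $\theta=\Theta(x)$ is $\frac{2}{\pi a_1}\sqrt{1-x^2}$.

If the points lie in an open half circle, we represent the angles in an interval of length less than $\pi$ and let $\bar\theta$ be their mean, modulo $2\pi$. Otherwise we set $\bar\theta=\theta_1$. Let $\vartheta_j\in(-\pi,\pi]$ be $\theta_j-\bar\theta$ modulo $2\pi$. By rotational invariance, $\bar\theta$ is uniform and independent of $(\vartheta_1,\ldots,\vartheta_n)$. Finally, let $\mu_n=\frac1n\sum_j\delta_{\theta_j}$, and let $\dist$ be the Wasserstein-$1$ distance on the circle. Our first result is the phase diagram.

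\begin{theorem}\label{thm:phase}
Fix $\alpha,\beta,\epsilon>0$. There exists $c>0$ such that the following hold for all large enough $n$.
\begin{itemize}
\item[(a)] If $\beta\leq\alpha$, then $\Prob\big(\dist(\mu_n,\frac{d\theta}{2\pi})\leq\epsilon\big)\geq1-e^{-cn}$.
\item[(b)] If $\beta>\alpha$, then
\begin{align*}
\Prob\bigg(\max_j|\vartheta_j|\leq\theta_*+\epsilon\ \text{ and }\ \dist\Big(\frac1n\sum_{j=1}^n\delta_{\vartheta_j},\mu_*\Big)\leq\epsilon\bigg)\geq1-e^{-cn}.
\end{align*}
\end{itemize}
\end{theorem}

The transition is discontinuous. Indeed, as $\beta\downarrow\alpha$ we have $\frac{2}{\pi a_1}\to\frac1\pi$, which forces $\mu_*$ to converge to the uniform measure on a \emph{half} circle.

\medskip To describe $Z_n$, define for $m\geq1$
\begin{align*}
e_m=\frac{(-q)^m}{1-q^{2m}},\quad b_m=\frac{(-1)^m(1+q)^2q^{m-1}(1+q^{2m})}{2(1+q^{2m-1})(1+q^{2m+1})},\quad \lambda_m=\frac{(1-(-q)^{m-1})(1-(-q)^{m+1})}{1-q^{2m}}.
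\end{align*}
Note that $\lambda_1=0$ and $\lambda_m>0$ for $m\geq2$. With $\tau=\frac{(2-\alpha)^2}{2\alpha}$, define
\begin{align}
E&=\frac\alpha2\log q+(\alpha+\beta)\bigg(\log2+\sum_{m\geq1}\frac{e_m(2+b_m)}{m}\bigg),\qquad S=\log a_1+\frac12+\sum_{m\geq1}\frac{b_m}{m},\label{ES}\\
C&=\frac{2\sqrt{\pi\alpha}}{a_1}\,\Lambda^{\frac{\tau-1}{12}}\prod_{m\geq2}\lambda_m^{-1/2}\,\exp\bigg(-\frac\tau4\sum_{m\geq1}\frac{1-\lambda_{2m}^{-1}}{m}\bigg),\qquad \Lambda=(1+q)\prod_{l\geq1}\bigg(\frac{1-q^{2l}}{1+q^{2l-1}}\bigg)^4.\label{CL}
\end{align}
We also use Mehta's integral (see \cite[Chapter 4]{For})
\begin{align}\label{Mehta}
M_n:=\int_{\R^n}\prod_{j<k}|y_j-y_k|^\alpha\prod_{j=1}^ne^{-\alpha ny_j^2}dy_j=(2\pi)^{\frac n2}(2\alpha n)^{-\frac n2-\frac{\alpha n(n-1)}{4}}\prod_{j=1}^n\frac{\Gamma(1+\frac{j\alpha}2)}{\Gamma(1+\frac\alpha2)}.
\end{align}

\begin{theorem}\label{thm:Z}
Fix $\beta>\alpha>0$. As $n\to\infty$,
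\begin{align}\label{Zasymp}
Z_n=\big(1+o(1)\big)\,C\,n\,M_n\,2^{-\frac{\beta n}{2}}\exp\bigg(\frac{n^2}{2}\Big(E+\frac{3\alpha}4+\alpha\log2\Big)+\Big(1-\frac\alpha2\Big)Sn\bigg).
\end{align}
\end{theorem}

As a consistency check, letting $\alpha\to0$ on the right of \eqref{Zasymp} gives $2^{\beta n(n-1)/2}(\frac{8\pi}{\beta n})^{(n-1)/2}\,2\pi\sqrt n\,e^{-1/(2\beta)}$, which is the formula of \cite{C}. We next turn to linear statistics.

\begin{theorem}\label{thm:clt}
Fix $\beta>\alpha>0$, and let $g:\R\to\R$ be $2\pi$-periodic and $C^\infty$. Write $g(u+\Theta(x))=\sum_{m\geq0}g_m(u)T_m(x)$, and set
\begin{align*}
\mathsf m(u)=\Big(\frac1\alpha-\frac12\Big)\sum_{m\geq1}\frac{g_{2m}(u)}{\lambda_{2m}},\qquad \mathsf s(u)^2=\frac1{2\alpha}\sum_{m\geq2}\frac{m}{\lambda_m}\Big(g_m(u)-\frac{a_m}{a_1}g_1(u)\Big)^2.
\end{align*}
Then, as $n\to\infty$,
\begin{align*}
\bigg(\bar\theta,\ \sum_{j=1}^ng(\theta_j)-n\int g(\bar\theta+\theta)\,d\mu_*(\theta)\bigg)\xrightarrow{\ \mathrm{law}\ }\big(U,\ \mathsf m(U)+\mathsf s(U)\,\mathcal N\big),
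\end{align*}
where $U\sim\mathrm{Uniform}(-\pi,\pi]$ and $\mathcal N$ is an independent standard Gaussian.
\end{theorem}

So the term of order $n$ depends only on the position of the arc. It is followed by a term of order $1$, which is Gaussian with random mean and random variance.

\medskip We now specialize to $\alpha=2$. Let $N_k(n)$ be the dimension of the space of $\mathrm{SL}_n$-invariants in $V_\rho^{\otimes k}$. It vanishes if $k(n-1)$ is odd. For $k\geq 3$, let $E_k$ and $C_k$ be the values of $E$ and $e^{\zeta'(-1)}C$ at $(\alpha,\beta)=(2,k)$, where $\zeta$ is Riemann's zeta function.

\begin{theorem}\label{thm:LR}
Fix an integer $k\geq3$. As $n\to\infty$ with $k(n-1)$ even,
\begin{align}\label{Nk}
N_k(n)=\big(1+o(1)\big)\,C_k\,n^{\frac{11}{12}}\,2^{-\frac{kn}2}\,e^{E_kn^2/2}.
\end{align}
Moreover, for fixed $k\geq2$, the largest multiplicity of an irreducible representation in $V_\rho^{\otimes k}$ is $\exp(E_{2k}n^2/4+\bigO(n))$ as $n\to\infty$.
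\end{theorem}
\begin{proof}
By Weyl's integration formula,
\begin{align*}
N_k(n)=\frac1{n!(2\pi)^n}\int_{(-\pi,\pi]^n}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2\Big(2\cos\frac{\theta_j-\theta_l}2\Big)^k\prod_{j=1}^nd\theta_j.
\end{align*}
The integrand is $2\pi$-periodic in each variable because $k(n-1)$ is even. It is therefore nonnegative whenever the points lie in a half circle. By Theorem \ref{thm:phase}(b), the integral equals $(1+\bigO(e^{-cn}))Z_n$. For $\alpha=2$, the asymptotics of Barnes' $G$-function give $M_n/(n!(2\pi)^n)\sim e^{\zeta'(-1)}n^{-1/12}e^{-n^2(\frac34+\log2)}$, so \eqref{Nk} follows from Theorem \ref{thm:Z}.

Since $V_\rho$ is self-dual, the squares of the multiplicities in $V_\rho^{\otimes k}$ add up to $N_{2k}(n)$. At most $\binom{kn+n}{n}=e^{\bigO(n)}$ of them are nonzero, which gives the last claim.
\end{proof}

For odd $n$, $N_3(n)$ is the Littlewood--Richardson coefficient giving the multiplicity of $V_\rho$ in $V_\rho\otimes V_\rho$. Here $q=\varphi^{-2}$, where $\varphi$ is the golden ratio. In terms of the Fibonacci numbers $F_1=F_2=1,F_3=2,\ldots$,
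\begin{align*}
E_3=5\log2-2\log\varphi+\sqrt5\sum_{m\geq1}\frac1{mF_{2m}}\Big(2(-1)^m+\frac1{2F_{2m-1}}+\frac1{2F_{2m+1}}\Big)\approx0.45307,\qquad C_3\approx2.445.
\end{align*}
For $k=4$ we have $q=2-\sqrt3$, $E_4\approx0.94958$ and $C_4\approx2.586$. The exact values of $N_4(n)$ for $n=1,2,3,4$ are $1,2,8,72$, and \eqref{Nk} gives $1.04,\ 2.04,\ 7.93,\ 71.7$. The exterior algebra $\bigwedge\mathfrak{sl}_n$ is a sum of $2^{n-1}$ copies of $V_\rho\otimes V_\rho$ \cite{Kostant}, so its largest multiplicity is $\exp(E_4n^2/4+\bigO(n))$.

\paragraph{Other point processes and earlier work.} The closest works are \cite{C} and its companion \cite{Cmirror}. Neither has repulsion between the points, and the limiting measures there are Dirac masses. Transitions caused by an unstable Fourier mode are familiar from unitary matrix models in gauge theory \cite{AMMPV}; for recent rigorous results on mean-field models on the circle, see \cite{MR}. The process \eqref{process} is a periodic, unconfined version of the $O(\mathsf n)$ matrix model with $\mathsf n=-2\beta/\alpha$. On the line and with a confining potential, that model was solved in theta functions by Eynard and Kristjansen \cite{EK}, including for $\mathsf n<-2$. The idea of using an elliptic parametrization comes from this literature. Asymptotic expansions for log-gases with analytic perturbations are proved in \cite{BG,BGK}. They require a unique, nondegenerate equilibrium measure. Here the energy is not concave, it has a second logarithmic singularity, and its maximizers form a circle.

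Tensor product multiplicities are well understood for fixed rank and large powers, see e.g. \cite{TZ}. For growing rank, \cite{BGH} proves large deviation bounds at scale $n^2$ for Littlewood--Richardson coefficients, and \cite{PPY} estimates the largest such coefficients of a given size. We do not know of an earlier determination of even the exponential rate in \eqref{Nk}.

\paragraph{Conclusion.} The proofs rest on a half circle lemma (Lemma \ref{lem:half}), which reduces the problem to a region where the density is log-concave, and on the fact that the coordinate \eqref{Theta} diagonalizes both interactions at once (Lemma \ref{lem:theta}). We then compare with the Gaussian ensemble by Shcherbina's change of variables \cite{Shch}. Two questions are not treated here:
\begin{itemize}
\item the fluctuations for $\beta<\alpha$, and the regime where $\beta-\alpha\to0$ with $n$;
\item the analogue of \eqref{Nk} for the representations $V_{l\rho}$ with $l\geq2$.
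\end{itemize}

\section{Preliminary lemmas}

The density \eqref{process} is $Z_n^{-1}\exp\sum_{j<k}W(\theta_j-\theta_k)$, where
\begin{align*}
W(\theta)=\alpha\log|2\sin\tfrac\theta2|+\beta\log|2\cos\tfrac\theta2|.
\end{align*}
On $(0,\pi)$ we have $W''\leq-c_0$ with $c_0=\frac{\alpha+\beta}4$. For a probability measure $\mu$ on the circle, let $\mathcal E(\mu)=\iint W(\theta-\theta')d\mu(\theta)d\mu(\theta')$. Define $\mathcal E_R$ in the same way from the Lipschitz function $W_R=\max(W,-R)$. Then $\mathcal E=\inf_R\mathcal E_R$ is upper semicontinuous and attains its maximum. Moreover,
\begin{align}\label{trunc}
\sum_{j<k}W(\theta_j-\theta_k)\leq\frac{n^2}2\mathcal E_R(\mu_n)+\frac{nR}2.
\end{align}
Throughout this section, $\beta>\alpha$.

\begin{lemma}\label{lem:half}
Let $\theta_1,\ldots,\theta_n$ be distinct modulo $\pi$. Among the $2^n$ configurations obtained by adding $\pi$ to some of the $\theta_j$, each one that maximizes $\sum_{j<k}W(\theta_j-\theta_k)$ lies in an open half circle.
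\end{lemma}
\begin{proof}
Write $W(\theta)=\frac{\alpha+\beta}2\log|2\sin\theta|+\frac{\beta-\alpha}2K(\theta)$ with $K(\theta)=\log|\cot\frac\theta2|$. The first term is $\pi$-periodic, so we must maximize $\sum_{j<k}K(\theta_j-\theta_k)$. The function $K$ is even, strictly decreasing on $(0,\pi)$, and satisfies $K(\theta+\pi)=-K(\theta)$.

Take a maximizing configuration. Color its points black and their antipodes white. Going counterclockwise, the $2n$ points split into maximal runs of one color, $B_l$ with $l\in\Z/2p\Z$, the even ones being black. The antipodal map is an involution that preserves the cyclic order and exchanges the colors. Hence it sends $B_l$ to $B_{l+p}$, and $p$ is odd. If $p=1$ we are done, so suppose that $p\geq3$.

Let $\theta$ belong to a black run $B_i$, and for $l\neq i$ let $k_l(\theta)$ be the average of $K(\theta'-\theta)$ over $\theta'\in B_l$. The runs $B_{i+1},\ldots,B_{i+p-1}$ lie in $(\theta,\theta+\pi)$ in this order, so $k_{i+1}(\theta)>\dots>k_{i+p-1}(\theta)$. The black runs other than $B_i$ are $B_{i+2},B_{i+4},\ldots,B_{i+p-1}$ and the antipodes of $B_{i+1},B_{i+3},\ldots,B_{i+p-2}$. Therefore
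\begin{align*}
\sum_{l\text{ even},\,l\neq i}k_l(\theta)=\sum_{s=1}^{p-1}(-1)^sk_{i+s}(\theta)<0.
\end{align*}
Summing over all black points $\theta$ gives
\begin{align*}
\sum_{l\text{ even}}\frac1{\#B_l}\sum_{\theta'\in B_l}\ \sum_{\theta\text{ black},\,\theta\notin B_l}K(\theta'-\theta)<0.
\end{align*}
So the inner double sum is negative for some $l$. Replacing the points of $B_l$ by their antipodes changes the sign of this double sum and affects no other term of $\sum_{j<k}K(\theta_j-\theta_k)$. This contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:theta}
The function $\Theta$ is odd and analytic near $[-1,1]$. It satisfies $\Theta'>0$ on $[-1,1]$, $\theta_*<\frac\pi2$ and $\Theta'(1)=a_1\Lambda$. With $r(x)=\sum_{m\geq1}\frac{e_m}m(1+T_{2m}(x))$, we have for $x,x'\in[-1,1]$
\begin{align}\label{diag}
W(\Theta(x)-\Theta(x'))={}&\alpha\log|x-x'|+\alpha\log(4\sqrt q)+\beta\log2+(\alpha+\beta)(r(x)+r(x'))\nonumber\\
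&-2\alpha\sum_{m\geq1}\frac{\lambda_m-1}{m}T_m(x)T_m(x').
\end{align}
\end{lemma}
\begin{proof}
The first claim is clear from \eqref{Theta}. Let $s=i\sqrt q$, and define
\begin{align*}
\mathcal T(w)=\sum_{j\in\Z}s^{j^2}w^j,\qquad \mathcal A(t)=\sum_{l\in\Z}q^{l^2}e^{ilt},\qquad \mathcal B(t)=\sum_{l\in\Z+\frac12}(-1)^{l-\frac12}q^{l^2}e^{ilt}.
\end{align*}
Write $x=\cos t$, $w=e^{it}$ and $Q=\prod_{l\geq1}(1-q^{2l})$. Taking logarithms in Jacobi's triple product gives $e^{i\Theta(x)}=\mathcal T(w)/\mathcal T(-w)$ and
\begin{align*}
\mathcal A(t)=Q\exp\Big(-\sum_{m\geq1}\frac{2e_m}m\cos mt\Big),\qquad |\mathcal B(t)|=2Qq^{\frac14}|\sin\tfrac t2|\exp\Big(-\sum_{m\geq1}\frac2m\frac{q^{2m}}{1-q^{2m}}\cos mt\Big).
\end{align*}
We have $\mathcal T(w)\mathcal T(-w')\pm\mathcal T(-w)\mathcal T(w')=\sum_{j,k}s^{j^2+k^2}((-1)^k\pm(-1)^j)w^jw'^k$. The substitution $(j,k)=(l+l',l-l')$ turns this into
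\begin{align*}
\mathcal T(w)\mathcal T(-w')+\mathcal T(-w)\mathcal T(w')&=2\mathcal A(t+t')\mathcal A(t-t'),\\
\mathcal T(w)\mathcal T(-w')-\mathcal T(-w)\mathcal T(w')&=2i\,\mathcal B(t+t')\mathcal B(t-t').
\end{align*}
Since $|\mathcal T(w)|=|\mathcal T(-w)|$, the first identity at $t=t'$ yields $|\mathcal T(-w)|=\sqrt{\mathcal A(2t)\mathcal A(0)}=Qe^{-r(x)}$. Dividing both identities by $\mathcal T(-w)\mathcal T(-w')$, we obtain
\begin{align}
|e^{i\Theta(x)}+e^{i\Theta(x')}|&=2\exp\Big(r(x)+r(x')-\sum_{m\geq1}\frac{4e_m}mT_m(x)T_m(x')\Big),\label{plus}\\
|e^{i\Theta(x)}-e^{i\Theta(x')}|&=4\sqrt q\,|x-x'|\exp\Big(r(x)+r(x')-\sum_{m\geq1}\frac4m\frac{q^{2m}}{1-q^{2m}}T_m(x)T_m(x')\Big).\label{minus}
\end{align}
These imply \eqref{diag}, because $\lambda_m-1=\frac{2q^{2m}}{1-q^{2m}}+(q+q^{-1})e_m$.

By \eqref{plus}, $\Theta(x)-\Theta(x')$ never equals $\pm\pi$, so $|\theta_*|<\frac\pi2$. Letting $x'\to x$ in \eqref{minus} shows that $\Theta'$ does not vanish and that $|\Theta'(1)|=a_1\Lambda$. Finally, $\int T_m'd\sigma$ is $1$ for $m=1$ and $0$ otherwise. Hence $\int\Theta'd\sigma=a_1>0$, and so $\Theta'>0$.
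\end{proof}

\begin{lemma}\label{lem:pot}
The measure $\nu$ is even and $\int T_{2m}d\nu=b_m$. The potential $\mathcal U(\theta)=\int W(\theta-\theta')d\mu_*(\theta')$ is $C^1$, equals $E$ on $[-\theta_*,\theta_*]$, and is strictly smaller than $E$ on the rest of the circle.
\end{lemma}
\begin{proof}
From $\Theta'(\cos t)\sin t=\sum_mma_m\sin mt$ we get
\begin{align*}
\int T_{2m}d\nu=\frac{(2m+1)a_{2m+1}-(2m-1)a_{2m-1}}{2a_1}=b_m.
\end{align*}
Insert $\log|x-x'|=-\log2-\sum_{m\geq1}\frac2mT_m(x)T_m(x')$ in \eqref{diag} and integrate against $d\nu(x')$. This gives
\begin{align*}
\mathcal U(\Theta(x))=E+\sum_{m\geq1}\frac{(\alpha+\beta)e_m-\alpha\lambda_{2m}b_m}{m}T_{2m}(x).
\end{align*}
Every term of the sum vanishes, since $\alpha+\beta=\alpha(1+q)^2/(2q)$.

The density of $\mu_*$ is H\"older continuous on the whole circle. Thus $\mathcal U$ is $C^1$, and $\mathcal U'$ is the principal value of $\int W'(\theta-\theta')d\mu_*(\theta')$, with uniform convergence of the truncated integrals. As $\mathcal U$ is even, it remains to show that $\mathcal U'<0$ on $(\theta_*,\pi)$.

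On $(\theta_*,\pi-\theta_*)$ this holds because $\mathcal U''<0$ there and $\mathcal U'(\theta_*)=0$. For $t\in(0,\theta_*]$, let $h_1(t)=\mathrm{p.v.}\int\cot\frac{t-\theta'}2d\mu_*(\theta')$ and $h_2(t)=\int\tan\frac{t-\theta'}2d\mu_*(\theta')$. Then $h_2(t)>0$ and $\alpha h_1(t)-\beta h_2(t)=2\,\mathcal U'(t)=0$. Hence
\begin{align*}
-2\,\mathcal U'(\pi-t)=2\,\mathcal U'(\pi+t)=\beta h_1(t)-\alpha h_2(t)=\frac{\beta^2-\alpha^2}{\alpha}h_2(t)>0. &\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:max}
The maximum of $\mathcal E$ is $E$, and the maximizers are exactly the rotations of $\mu_*$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:pot}, $\mathcal E(\mu_*)=E$. Let $\mu$ be a maximizer. Its energy is finite, so $\mu\otimes\mu$ gives no mass to $\{\theta-\theta'\in\pi\Z\}$.

Suppose first that $\mu$ is supported in a closed half circle, say $[-\frac\pi2,\frac\pi2]$. We use displacement convexity \cite{McCann}. Let $\gamma$ and $\gamma_*$ be the quantile functions of $\mu$ and $\mu_*$, and let $h=\gamma-\gamma_*$. Since $W''\leq-c_0$ on $(0,\pi)$, for almost all $s,t\in(0,1)$,
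\begin{align*}
W(\gamma(s)-\gamma(t))\leq W(\gamma_*(s)-\gamma_*(t))+W'(\gamma_*(s)-\gamma_*(t))(h(s)-h(t))-\frac{c_0}2(h(s)-h(t))^2.
\end{align*}
Integrate over $|\gamma_*(s)-\gamma_*(t)|>\epsilon$ and let $\epsilon\to0$. The middle term contributes $2\int_0^1h\,\mathcal U'(\gamma_*)=0$. As $\mathcal E(\mu)\geq E$, the function $h$ is constant, and $\mu$ is a rotation of $\mu_*$.

In general, draw independent points from $\mu$. Almost surely they are distinct modulo $\pi$, their empirical measures converge to $\mu$, and $\binom n2^{-1}\sum_{j<k}W(\theta_j-\theta_k)\to\mathcal E(\mu)$ by the strong law for $U$-statistics. Fix such a sample. For each $n$, Lemma \ref{lem:half} moves the first $n$ points into a half circle without changing them modulo $\pi$ and without decreasing $\sum_{j<k}W$. Let $\mu'$ be a limit point of the new empirical measures. It is supported in a closed half circle, it has the same even Fourier coefficients as $\mu$, and $\mathcal E(\mu')\geq\mathcal E(\mu)$ by \eqref{trunc}. By the first case, $\mu'$ is a rotation of $\mu_*$.

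We recover the odd Fourier coefficients from a loop equation. Let $v$ be smooth, real and $\pi$-periodic. For small $\epsilon$, the difference $W(\theta-\theta'+\epsilon(v(\theta)-v(\theta')))-W(\theta-\theta')$ extends to a smooth function of $(\epsilon,\theta,\theta')$. So every maximizer satisfies $\iint W'(\theta-\theta')(v(\theta)-v(\theta'))d\mu\,d\mu=0$, and by linearity this also holds for complex $v$. With $z=e^{i\theta}$ and $z'=e^{i\theta'}$,
\begin{align*}
W'(\theta-\theta')=\frac i2\,\frac{(\alpha+\beta)(z^2+z'^2)-2(\beta-\alpha)zz'}{z^2-z'^2}.
\end{align*}
Choosing $v=(1-wz^2)^{-1}$ with $|w|<1$, we find
\begin{align*}
(\beta-\alpha)\bigg(\int\frac{z\,d\mu}{1-wz^2}\bigg)^2=(\alpha+\beta)\int\frac{z^2d\mu}{1-wz^2}\int\frac{d\mu}{1-wz^2}.
\end{align*}
The same identity holds for $\mu'$, with the same right-hand side. By analyticity in $w$, the odd Fourier coefficients of $\mu$ and $\mu'$ agree up to one global sign. Thus $\mu$ is $\mu'$ or its rotation by $\pi$.
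\end{proof}

Our last lemma will produce the constant $C$. For $f\in C^\infty[-1,1]$, write $f=\sum_{m\geq0}f_mT_m$. Let $\mathcal N_1,\mathcal N_2,\ldots$ be independent standard Gaussians, and for $c\in\R$ define the random distribution
\begin{align}\label{Y}
Y_c(f)=cf_0+\sum_{m\geq1}\sqrt{\frac m{2\alpha}}\,f_m\,\mathcal N_m.
\end{align}
If $L$ is a smooth kernel and $Y,Y'$ are distributions, $L(Y,Y')$ denotes $Y\otimes Y'$ applied to $L$, and $L(y,Y)$ denotes $Y$ applied to $L(y,\cdot)$. For a map $\xi$, we write $\xi_*Y(f)=Y(f\circ\xi)$.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a smooth bijection of $[-1,1]$ with $\xi'>0$, and let $L_\xi(y,y')=\log\frac{\xi(y)-\xi(y')}{y-y'}$. For all $c\in\R$ and all measurable $\Phi\geq0$,
\begin{align}\label{covariance}
\E\Big[\Phi(\xi_*Y_c)\,e^{\frac\alpha2L_\xi(Y_c,Y_c)}\Big]=\big(\xi'(1)\xi'(-1)\big)^{\frac1{16}}\,\E[\Phi(Y_c)].
\end{align}
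\end{lemma}
\begin{proof}
For a rapidly decreasing sequence $h$, let $\eta_h$ be given by \eqref{Y} with $h$ in place of $\mathcal N$. The $\eta_h$ are exactly the signed measures of mass $c$ with a smooth density with respect to the arcsine law, and $\xi_*$ permutes this set. With $\Sigma(\eta)=\iint\log|y-y'|d\eta\,d\eta$, we have
\begin{align}\label{Sigma}
-\tfrac12|h|^2=\tfrac\alpha2\big(\Sigma(\eta_h)+c^2\log2\big),\qquad \Sigma(\eta_h)+L_\xi(\eta_h,\eta_h)=\Sigma(\xi_*\eta_h).
\end{align}
Fix a smooth $f$. Then $P(\mathcal N):=\frac\alpha2L_\xi(Y_c,Y_c)+Y_c(f\circ\xi)$ is a polynomial of degree two with rapidly decreasing coefficients. Its quadratic part $\frac12\langle\mathsf A\mathcal N,\mathcal N\rangle$ depends neither on $c$ nor on $f$. By \eqref{Sigma} with $c=0$, $\langle(1-\mathsf A)h,h\rangle=-\alpha\Sigma(\xi_*\eta_h)>0$ for rapidly decreasing $h\neq0$. Since $\mathsf A$ is trace class with rapidly decreasing range, $1-\mathsf A$ is positive and invertible on $\ell^2$. Gaussian integration gives
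\begin{align*}
\E\,e^{P(\mathcal N)}=D(\xi)\exp\max_h\big(P(h)-\tfrac12|h|^2\big),\qquad D(\xi):=\det(1-\mathsf A)^{-1/2},
\end{align*}
and the maximum is attained at a rapidly decreasing $h$. By \eqref{Sigma}, it equals the maximum of $\frac\alpha2(\Sigma(\eta_h)+c^2\log2)+\eta_h(f)$, which does not depend on $\xi$. Thus $\E\,e^{P(\mathcal N)}=D(\xi)\,\E\,e^{Y_c(f)}$ for all $f$. This proves \eqref{covariance} with the constant $D(\xi)$.

To compute $D$, let $\xi_s(y)=(1-s)y+s\xi(y)$ and $v=\partial_s\xi_s\circ\xi_s^{-1}$. Then $\partial_sL_{\xi_s}(y,y')=K_v(\xi_s(y),\xi_s(y'))$, where $K_v(x,x')=\frac{v(x)-v(x')}{x-x'}$. By what we have just proved, with $c=0$,
\begin{align*}
\partial_s\log D(\xi_s)=\frac\alpha2\,\E\,K_v(Y_0,Y_0)=\frac14\sum_{m\geq1}m\,(K_v)_{mm},
\end{align*}
where $(K_v)_{mm}$ is the coefficient of $T_m(x)T_m(x')$. For the function $T_p$ in place of $v$, this coefficient is $4$ if $p$ is odd and $2m<p$, and is $0$ otherwise. The right-hand side is then $\frac{p^2-1}8$ for odd $p$ and $0$ for even $p$. By linearity, for every smooth $v$ it equals $\frac1{16}(v'(1)+v'(-1)-v(1)+v(-1))$. Here $v(\pm1)=0$ and $v'(\pm1)=\partial_s\log\xi_s'(\pm1)$, so integration over $s\in[0,1]$ finishes the proof.
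\end{proof}

\section{Proof of Theorems \ref{thm:phase}, \ref{thm:Z} and \ref{thm:clt}}

We start with Theorem \ref{thm:phase}. Since
\begin{align*}
W(\theta-\theta')=(\alpha-\beta)\log|z-z'|+\beta\log|z^2-z'^2|,\qquad z=e^{i\theta},\ z'=e^{i\theta'},
\end{align*}
and since $\iint\log|z-z'|d\mu\,d\mu\leq0$ with equality only for the uniform measure, the maximizers of $\mathcal E$ are as follows. For $\beta<\alpha$ there is only the uniform measure. For $\beta=\alpha$ they are the measures that are uniform modulo $\pi$. For $\beta>\alpha$ they are given by Lemma \ref{lem:max}.

In all three cases some maximizer has a bounded density, and Jensen's inequality gives $\log Z_n\geq\binom n2\max\mathcal E-\bigO(n)$. Let $O$ be an open neighborhood of the set of maximizers. By compactness, $\max_{O^c}\mathcal E_R<\max\mathcal E$ for large $R$. Hence, by \eqref{trunc},
\begin{align}\label{LD}
\Prob(\mu_n\notin O)\leq e^{-cn^2}
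\end{align}
for some $c>0$ and all large $n$. This proves (a) for $\beta<\alpha$.

If $\beta=\alpha$, the density is unchanged when $\pi$ is added to any one angle. Given the angles modulo $\pi$, the remaining $n$ binary choices are thus independent and fair. By Hoeffding's inequality, applied to a finite net of Lipschitz functions, $\mu_n$ is close to the average of itself and its rotation by $\pi$, except with exponentially small probability. Together with \eqref{LD}, this proves (a).

\medskip From now on $\beta>\alpha$. To prove (b) we must exclude outliers. Fix a small $\delta>0$ and write $J_\delta=[-\theta_*-\delta,\theta_*+\delta]$. By Lemma \ref{lem:pot}, $\mathcal U\leq E-3c_1$ outside $J_\delta$ for some $c_1>0$. By Dini's theorem, $W_R*\mu_*\to\mathcal U$ uniformly as $R\to\infty$. Hence there is $\delta'\in(0,\delta)$ such that $\dist(\mu,\mu_*)\leq\delta'$ implies
\begin{align}\label{outlier}
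W*\mu\leq E-2c_1\ \text{ outside }J_\delta,\qquad \int W*\mu\,d\mu_*=\int\mathcal U\,d\mu\geq E-c_1.
\end{align}
Let $\phi(\mu)=\arg\int e^{i\theta}d\mu$. This is continuous near the rotations of $\mu_*$, because $\int e^{i\theta}d\mu_*>0$. Let $\mu^{(j)}$ be the empirical measure of the points other than $\theta_j$. By \eqref{LD}, with probability at least $1-e^{-cn^2}$, each of the measures $\mu=\mu_n,\mu^{(1)},\ldots,\mu^{(n)}$ is within $\delta'$ of $\mu_*$ after rotation by $-\phi(\mu)$, and $|\phi(\mu^{(j)})-\phi(\mu_n)|\leq\delta$ for all $j$.

Given the other points, $\theta_j$ has a density proportional to $e^{(n-1)W*\mu^{(j)}}$. Suppose that the rotated $\mu^{(j)}$ is within $\delta'$ of $\mu_*$. By Jensen's inequality and \eqref{outlier}, the total mass of this function is at least $\frac{\pi a_1}{2}e^{(n-1)(E-c_1)}$. The conditional probability that $\theta_j\notin\phi(\mu^{(j)})+J_\delta$ is therefore $\bigO(e^{-c_1n})$. By a union bound, all points lie in $\phi(\mu_n)+J_{2\delta}$ except with exponentially small probability. This arc is shorter than $\pi$ and $\mu_*$ has mean zero, so $\bar\theta=\phi(\mu_n)+\bigO(\delta)$ on this event. Taking $\delta$ small in terms of $\epsilon$ proves (b).

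\medskip We now prove Theorems \ref{thm:Z} and \ref{thm:clt}, in four steps.

\paragraph{Step 1: removing the rotation.} Let $\xi$ be the increasing bijection of $[-1,1]$ with $\xi_*\sigma=\nu$. It is odd and extends analytically to a neighborhood of $[-1,1]$, with $\xi'>0$. Indeed, near $y=1$ it is defined by $\nu([\xi(y),1])^{2/3}=\sigma([y,1])^{2/3}$, and both $\nu([\,\cdot\,,1])^{2/3}$ and $\sigma([\,\cdot\,,1])^{2/3}$ extend analytically with a simple zero at $1$. The map $\Psi=\Theta\circ\xi$ sends $\sigma$ to $\mu_*$, and the definition of $\nu$ gives
\begin{align}\label{Psi}
\Psi'(y)=a_1\sqrt{\frac{1-y^2}{1-\xi(y)^2}},\qquad \xi'(\pm1)=\Lambda^{-2/3}.
\end{align}
Since $-\frac12\log(1-x^2)=\log2+\sum_{m\geq1}T_{2m}(x)/m$, it follows that $\int\log\Psi'd\sigma=S$.

Choose $I=[-1-\delta,1+\delta]$ so that $\Psi$ is analytic with $\Psi'>0$ near $I$, and $J:=\Psi(I)\subset(-\frac\pi2,\frac\pi2)$. Let $\widetilde\Prob_n$ be the probability measure on $J^n$ with density
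\begin{align}\label{tilde}
\frac1{\widetilde Z_n}\exp\bigg(\sum_{j<k}W(\theta_j-\theta_k)-\Big(\sum_{j=1}^n\theta_j\Big)^2\bigg).
\end{align}
In \eqref{process}, replace the uniform variable $\bar\theta$ by an independent variable $\omega$ with density $\frac n{\sqrt\pi}e^{-n^2\omega^2}$. Consider the event that the points lie in an open half circle and that $\omega+\vartheta_j\in J$ for all $j$. By Theorem \ref{thm:phase}(b), its probability tends to $1$. On this event, the law of $(\omega+\vartheta_j)_{j=1}^n$ is $2\sqrt\pi\,n\widetilde Z_nZ_n^{-1}\,\widetilde\Prob_n$. Hence
\begin{align}\label{gauge}
Z_n=(1+o(1))\,2\sqrt\pi\,n\,\widetilde Z_n,
\end{align}
and the law of $(\vartheta_j)_j$ is within $o(1)$, in total variation, of the law of $(\theta_j-\frac1n\sum_k\theta_k)_j$ under $\widetilde\Prob_n$.

\paragraph{Step 2: comparison with the Gaussian ensemble.} Following \cite{Shch}, set $\theta_j=\Psi(y_j)$ and define an analytic kernel $L$ on $I^2$ by
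\begin{align*}
W(\Psi(y)-\Psi(y'))=\alpha\log|y-y'|+\alpha L(y,y').
\end{align*}
On the diagonal, $\alpha L(y,y)=\alpha\log\Psi'(y)+\beta\log2$. For $y\in[-1,1]$, we have $\int\log|y-y'|d\sigma(y')=y^2-\frac12-\log2$, so Lemma \ref{lem:pot} gives $\alpha L(y,\sigma)=E-\alpha(y^2-\frac12-\log2)$. By analyticity this holds on all of $I$. Let $X=\sum_j\delta_{y_j}-n\sigma$. Using
\begin{align*}
\sum_{j,k}L(y_j,y_k)=L(X,X)+2n\sum_jL(y_j,\sigma)-n^2L(\sigma,\sigma)
\end{align*}
and $\sum_j\theta_j=X(\Psi)$, we see that $\widetilde Z_n\widetilde\Prob_n$ becomes
\begin{align}\label{exact}
A_n\,e^{H(X)}\prod_{j<k}|y_j-y_k|^\alpha\prod_{j=1}^ne^{-\alpha ny_j^2}dy_j,\qquad y\in I^n,
\end{align}
where
\begin{align*}
A_n&=2^{-\frac{\beta n}2}\exp\bigg(\frac{n^2}2\Big(E+\frac{3\alpha}4+\alpha\log2\Big)+\Big(1-\frac\alpha2\Big)Sn\bigg),\\
H(X)&=\frac\alpha2L(X,X)+\Big(1-\frac\alpha2\Big)X(\log\Psi')-X(\Psi)^2.
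\end{align*}

We use two known facts about the Gaussian ensemble, whose density is the integrand of \eqref{Mehta} divided by $M_n$. First, all of its points lie in $I$ with probability tending to $1$ (see \cite[Section 2.6]{AGZ} or \cite{BG}). Second, by Johansson's theorem \cite[Theorem 2.4]{Jo}, $\E\,e^{X(f)}\to\E\,e^{G(f)}$ for every real $f\in C_c^\infty(\R)$, where
\begin{align*}
G=\kappa\,\mathsf d+Y_{-\kappa/2},\qquad \kappa=\frac2\alpha-1,\qquad \mathsf d=\frac14(\delta_1+\delta_{-1}).
\end{align*}
Thus $G$ has total mass zero, and the variables $G_m:=G(T_m)$, $m\geq1$, are independent Gaussians with variance $\frac m{2\alpha}$. Their mean is $\frac\kappa2$ for even $m$ and $0$ for odd $m$.

Let $\mathbb Q_n$ be the Gaussian ensemble conditioned on $I^n$. By \eqref{exact},
\begin{align}\label{Ztilde}
\widetilde Z_n=(1+o(1))\,A_nM_n\,\E_{\mathbb Q_n}e^{H(X)},\qquad d\widetilde\Prob_n=\frac{e^{H(X)}\,d\mathbb Q_n}{\E_{\mathbb Q_n}e^{H(X)}}.
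\end{align}
The seminorms $f\mapsto(\E_{\mathbb Q_n}X(f)^2)^{1/2}$ are continuous on the Fr\'echet space $C^\infty(I)$, and by Johansson's theorem they are bounded in $n$ for each $f$. By the Banach--Steinhaus theorem, they are all bounded by a fixed multiple of one norm $\|f\|_{C^p(I)}$.

Now expand $L$ in products of Chebyshev polynomials of the interval $I$. The coefficients decrease faster than any power, while the $C^p$ norms of these polynomials grow polynomially. It follows that
\begin{align}\label{moments}
\E_{\mathbb Q_n}|H(X)|=\bigO(1),\qquad \E_{\mathbb Q_n}\sup_{y\in I}|\partial_yL(y,X)|^2=\bigO(1).
\end{align}
Truncating the expansion also shows that $(H(X),X(f))\to(H(G),G(f))$ in law under $\mathbb Q_n$, for every $f\in C^\infty(I)$.

\paragraph{Step 3: uniform integrability.} We claim that $\E_{\mathbb Q_n}e^{(1+\epsilon)H(X)}=\bigO(1)$ for some $\epsilon>0$. All quantities are symmetric, so we may work in the variables $\theta_j$ on the convex set $\Omega=\{\theta\in J^n:\theta_1<\dots<\theta_n\}$. Let $\mathbb Q_n^\epsilon$ be the probability measure proportional to $e^{(1+\epsilon)H}\mathbb Q_n$. Its density is proportional to $e^{-\mathcal V}$, where
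\begin{align*}
\mathcal V=-\sum_{j<k}W(\theta_j-\theta_k)+\Big(\sum_j\theta_j\Big)^2-\epsilon H.
\end{align*}
The Hessian of the first two terms, evaluated on a vector $v$, is at least
\begin{align*}
c_0\sum_{j<k}(v_j-v_k)^2+2\Big(\sum_jv_j\Big)^2\geq c_2n|v|^2,\qquad c_2=\min(c_0,2).
\end{align*}
The Hessian of $H$ has diagonal entries $\bigO(n)$ and off-diagonal entries $\bigO(1)$, uniformly on $\Omega$, so its norm is $\bigO(n)$. Hence $\nabla^2\mathcal V\geq c_2n/2$ on $\Omega$ if $\epsilon$ is small enough, independently of $n$.

A probability measure $\mathbb P\propto e^{-\mathcal V}$ on a convex domain, with $\nabla^2\mathcal V\geq a>0$, satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(\mathbb Q\,|\,\mathbb P)\leq\frac1{2a}\E_{\mathbb Q}|\nabla\log\frac{d\mathbb Q}{d\mathbb P}|^2$, see \cite[Section 3]{BL}. With $\mathbb P=\mathbb Q_n^\epsilon$ and $\mathbb Q=\mathbb Q_n$, this reads
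\begin{align}\label{LSI}
\log\E_{\mathbb Q_n}e^{(1+\epsilon)H}-(1+\epsilon)\E_{\mathbb Q_n}H\leq\frac{(1+\epsilon)^2}{c_2n}\,\E_{\mathbb Q_n}|\nabla H|^2.
\end{align}
Each component of $\nabla H$ is $\bigO(1+|X(\Psi)|+\sup_y|\partial_yL(y,X)|)$. By \eqref{moments}, the right-hand side of \eqref{LSI} and $\E_{\mathbb Q_n}H$ are both bounded, which proves the claim. Consequently, for all $f\in C^\infty(I)$ and all bounded continuous $\Phi:\R\to\R$,
\begin{align}\label{limit}
\E_{\mathbb Q_n}\big[\Phi(X(f))\,e^{H(X)}\big]\longrightarrow\E\big[\Phi(G(f))\,e^{H(G)}\big].
\end{align}

\paragraph{Step 4: the Gaussian integral.} Let $\widehat G=\xi_*G$ and $Y=Y_{-\kappa/2}$. Since $\xi$ fixes $\pm1$, we have $\widehat G=\kappa\,\mathsf d+\xi_*Y$. By \eqref{Psi}, $\log\Psi'(y)=\log a_1-2L_\xi(y,\mathsf d)$ on $[-1,1]$. As $G$ has mass zero and $1-\frac\alpha2=\frac{\alpha\kappa}2$, formula \eqref{diag} gives
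\begin{align*}
H(G)&=\frac\alpha2L_\xi(G,G)-\alpha\kappa L_\xi(G,\mathsf d)+H_0(\widehat G)=\frac\alpha2L_\xi(Y,Y)-\tau L_\xi(\mathsf d,\mathsf d)+H_0(\widehat G),
\end{align*}
where we used $\tau=\alpha\kappa^2/2$, and where
\begin{align*}
H_0(G):=-\alpha\sum_{m\geq1}\frac{\lambda_m-1}mG_m^2-\Big(\sum_{m\geq1}a_mG_m\Big)^2.
\end{align*}
Since $L_\xi(1,-1)=0$, we have $L_\xi(\mathsf d,\mathsf d)=\frac1{16}\log(\xi'(1)\xi'(-1))=-\frac1{12}\log\Lambda$. Lemma \ref{lem:gauss} now yields, for measurable $\Phi\geq0$,
\begin{align}\label{H0}
\E\big[\Phi(\widehat G)\,e^{H(G)}\big]=\Lambda^{\frac{\tau-1}{12}}\,\E\big[\Phi(G)\,e^{H_0(G)}\big].
\end{align}
Suppose that $\Phi(G)$ does not depend on $G_1$. Because $\lambda_1=0$, the factor $e^{\alpha G_1^2}$ in $e^{H_0}$ cancels the exponential in the density of $G_1$. The integral over $G_1$ is thus
\begin{align*}
\sqrt{\frac\alpha\pi}\int_\R\exp\bigg(-\Big(a_1t+\sum_{m\geq2}a_mG_m\Big)^2\bigg)dt=\frac{\sqrt\alpha}{a_1},
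\end{align*}
whatever the values of the other $G_m$. These variables remain independent. For $m\geq2$, if $\mathsf g_m$ is the mean of $G_m$, then
\begin{align*}
\E\exp\Big(-\frac{\alpha(\lambda_m-1)}mG_m^2\Big)=\lambda_m^{-1/2}\exp\Big(-\frac\alpha m(1-\lambda_m^{-1})\,\mathsf g_m^2\Big),
\end{align*}
and under this weight $G_m$ is Gaussian with mean $\mathsf g_m/\lambda_m$ and variance $m/(2\alpha\lambda_m)$. Taking $\Phi=1$ and comparing with \eqref{CL}, we obtain $\E\,e^{H(G)}=C/(2\sqrt\pi)$. Theorem \ref{thm:Z} now follows from \eqref{gauge}, \eqref{Ztilde} and \eqref{limit}.

\medskip Finally, fix $u\in\R$ and let $g$ be as in Theorem \ref{thm:clt}. By \eqref{Ztilde} and \eqref{limit}, $X(f)$ is tight under $\widetilde\Prob_n$ for each smooth $f$. Moreover,
\begin{align*}
\int g'(u+\theta)d\mu_*(\theta)=\frac1{a_1}\int\frac d{dx}g(u+\Theta(x))\,d\sigma(x)=\frac{g_1(u)}{a_1}.
\end{align*}
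Since $\sum_k\theta_k=X(\Psi)$, Taylor's formula gives
\begin{align*}
\sum_{j=1}^ng\Big(u+\theta_j-\frac1n\sum_{k=1}^n\theta_k\Big)-n\int g(u+\theta)d\mu_*(\theta)=X(h\circ\xi)+o(1)
\end{align*}
in $\widetilde\Prob_n$-probability, where $h=g(u+\Theta)-\frac{g_1(u)}{a_1}\Theta$. The Chebyshev coefficients of $h$ are $h_m=g_m(u)-\frac{a_m}{a_1}g_1(u)$ for $m\geq1$, and in particular $h_1=0$. By \eqref{limit}, \eqref{H0} and the computation above, $X(h\circ\xi)$ converges in law to a Gaussian with mean $\mathsf m(u)$ and variance $\mathsf s(u)^2$. By Step 1, so does $\sum_jg(u+\vartheta_j)-n\int g(u+\theta)d\mu_*(\theta)$. As $\bar\theta$ is uniform and independent of the $\vartheta_j$, Theorem \ref{thm:clt} follows by conditioning on $\bar\theta=u$ and using dominated convergence. \qed

\footnotesize
\begin{thebibliography}{99}
\bibitem{AMMPV} O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas and M. Van Raamsdonk, The Hagedorn/deconfinement phase transition in weakly coupled large $N$ gauge theories, \textit{Adv. Theor. Math. Phys.} \textbf{8} (2004), 603--696.

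\bibitem{AGZ} G.W. Anderson, A. Guionnet and O. Zeitouni, \textit{An introduction to random matrices}, Cambridge University Press, 2010.

\bibitem{BGH} S. Belinschi, A. Guionnet and J. Huang, Large deviation principles via spherical integrals, arXiv:2004.07117.

\bibitem{BL} S.G. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \textit{Geom. Funct. Anal.} \textbf{10} (2000), 1028--1052.

\bibitem{BG} G. Borot and A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, \textit{Comm. Math. Phys.} \textbf{317} (2013), 447--483.

\bibitem{BGK} G. Borot, A. Guionnet and K.K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, arXiv:1312.6664.

\bibitem{C} C. Charlier, A point process on the unit circle with antipodal interactions, arXiv:2212.06787.

\bibitem{Cmirror} C. Charlier, A point process on the unit circle with mirror-type interactions, arXiv:2212.06777.

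\bibitem{EK} B. Eynard and C. Kristjansen, More on the exact solution of the $O(n)$ model on a random lattice and an investigation of the case $|n|>2$, arXiv:hep-th/9512052.

\bibitem{For} P.J. Forrester, \textit{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem{Jo} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \textit{Duke Math. J.} \textbf{91} (1998), 151--204.

\bibitem{Kostant} B. Kostant, Clifford algebra analogue of the Hopf--Koszul--Samelson theorem, the $\rho$-decomposition $C(\mathfrak g)=\mathrm{End}\,V_\rho\otimes C(P)$, and the $\mathfrak g$-module structure of $\bigwedge\mathfrak g$, \textit{Adv. Math.} \textbf{125} (1997), 275--350.

\bibitem{McCann} R.J. McCann, A convexity principle for interacting gases, \textit{Adv. Math.} \textbf{128} (1997), 153--179.

\bibitem{McKay} B.D. McKay, The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs, \textit{Combinatorica} \textbf{10} (1990), 367--377.

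\bibitem{MR} K. Mun and M. Rosenzweig, Phase transitions in Doi--Onsager, noisy transformer, and other multimodal models, arXiv:2604.16288.

\bibitem{PPY} I. Pak, G. Panova and D. Yeliussizov, On the largest Kronecker and Littlewood--Richardson coefficients, arXiv:1804.04693.

\bibitem{Shch} M. Shcherbina, Change of variables as a method to study general $\beta$-models: bulk universality, arXiv:1310.7835.

\bibitem{TZ} T. Tate and S. Zelditch, Lattice path combinatorics and asymptotics of multiplicities of weights in tensor powers, arXiv:math/0305251.
\end{thebibliography}
\end{document}
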